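\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\CONGEST}{\mathcal{CONGEST}}

\title{Randomized Gossip in $O(D\log n+\log^2 n)$ Rounds\\
Requires Almost Linear Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how long the messages of a fast gossip algorithm must be.
Haeupler's algorithm spreads a rumor through any $n$-node graph of diameter
$D$ in $O(D\log n+\log^2 n)$ rounds, with messages of $\tilde O(n)$ bits.
Dufoulon, Moses Jr., and Pandurangan [PODC 2026] asked whether such speed is
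possible with small messages, and used graph sketches to obtain
$\tilde O(D+\sqrt n)$ rounds with $\polylog n$ bits.

We show that Haeupler's message size is optimal for his running time, up to a
factor $n^{o(1)}$. Our lower bounds apply to all randomized algorithms in
which nodes know their neighbors' identifiers (the $KT1$ model). They hold
for a one-bit rumor, on graphs of diameter at most $4$, and for every running
time $r=o((\log n/\log\log n)^3)$.
\begin{enumerate}
\item A gossip algorithm that spreads a rumor in $r$ rounds needs messages of
$n^{1-o(1)}$ bits.
\item Even if nodes may contact all their neighbors in each round, spreading
a rumor in $r$ rounds on graphs with at most $m$ edges needs $m^{1-o(1)}$
bits in total. With $O(\log n)$-bit messages, an $O(D)$-round algorithm needs
$\Omega(m/\log^2 n)$ messages. Thus flooding is message-optimal, up to
logarithmic factors, among time-optimal algorithms.
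\end{enumerate}
The main obstacle is that every edge is known to both of its endpoints. We
overcome it by decoupling the two endpoints of an edge in a way that loses
almost no entropy.
\end{abstract}

\section{Introduction}

In \emph{rumor spreading}, or \emph{broadcast}, one node of a connected graph
holds a piece of information that all nodes must learn. We write $n$, $m$,
and $D$ for the number of nodes, the number of edges, and the diameter.
Flooding solves the problem in $D$ rounds with $O(m)$ messages. A
\emph{gossip} algorithm lets each node call a single neighbor per round, and
so sends only $O(n)$ messages per round.

Calling a random neighbor is fast when the conductance is large~\cite{Gia11},
but slow in the presence of bottlenecks. Non-uniform gossip removes this
dependence~\cite{CS12,CHKM12,H15}. In particular, Haeupler~\cite{H15} spreads
a rumor on every graph in $O(D\log n+\log^2n)$ rounds. These algorithms
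exchange lists of up to $n$ identifiers. Measured in bits, their worst-case
bounds are no better than that of flooding.

Graph sketches~\cite{AGM12} offer a way around the long lists. A set of nodes
can find an edge leaving the set by adding up one short vector per node.
Ghaffari and Kuhn~\cite{GK18} used sketches to spread a rumor in
$\tilde O(\sqrt{nD})$ gossip rounds with small messages. Dufoulon, Moses Jr.,
and Pandurangan~\cite{DMP26} improved this to $\tilde O(D+\sqrt n)$. They
also showed that the long messages of Censor-Hillel and Shachnai~\cite{CS12},
whose running time depends on weak conductance, can be shortened to
$\polylog n$ bits with no loss of time. This leaves the corresponding
question for the diameter.

\begin{center}
\fbox{\parbox{0.85\textwidth}{What is the smallest message size with which
gossip can spread a rumor in $O(D\log n+\log^2n)$ rounds on every graph?}}
\end{center}

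We show that the answer is $n^{1\pm o(1)}$ bits. At this speed, no use of
sketches or randomization saves a polynomial factor over sending lists of
identifiers.

\subsection{Model}

The network is a connected graph with unknown topology, and computation
proceeds in synchronous rounds. Each node knows its own identifier (ID) and
those of its neighbors, and addresses messages by ID. This is the $KT1$
model. Our lower bounds hold even if the IDs are $1,\dots,n$, the source is
node~$1$, all nodes start together, the nodes share unlimited randomness, and
they know $n$ and the bounds on edges, rounds, and diameter. Local
computation is free, and silence may convey information.

In the \emph{message-passing model}, a node may send an arbitrary message to
each neighbor in each round. A message of $b$ bits has \emph{cost}
$b+\lceil\log n\rceil$, which includes its address. The cost of an execution
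is the total cost of its messages. The $\CONGEST$ model is the special case
$b=O(\log n)$.

In the \emph{gossip model} with message size $B$, each node calls at most one
neighbor per round, and the two exchange at most $B$ bits in each direction.
As in~\cite{DMP26}, a node answers all the calls that it receives.

The rumor is one bit. An algorithm \emph{spreads a rumor in $r$ rounds at
cost $C$} on a graph if, for each value of the bit, with probability at least
$2/3$ all nodes output it after $r$ rounds and the cost is at most $C$.

\subsection{Our Contributions}

\paragraph{The message size of fast gossip (see Section~\ref{sec:lower}).}
Our first theorem answers the question above.

\begin{theorem}\label{thm:gossip}
Let $2\le r=o((\log n/\log\log n)^3)$. A randomized gossip algorithm that
spreads a rumor in $r$ rounds on all $n$-node graphs of diameter at most $4$
has message size
\[
B\ \ge\ \frac{n}{2^{O(r^{1/3}\log r)}\log n}\ =\ n^{1-o(1)} .
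\]
\end{theorem}

For $r=O(\log^2n)$, the denominator is $2^{O(\log^{2/3}n\,\log\log n)}$.
Table~\ref{tab:results} compares this with the algorithms discussed above.

\begin{table}[ht]
\centering\small
\caption{Time and message size of gossip on general graphs.}\label{tab:results}
\medskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Rounds} & \textbf{Message size (bits)}\\ \hline
Ghaffari and Kuhn~\cite{GK18} & $\tilde O(\sqrt{nD})$ & $\polylog n$ suffices\\ \hline
Dufoulon et al.~\cite{DMP26} & $\tilde O(D+\sqrt n)$ & $\polylog n$ suffices\\ \hline
Haeupler~\cite{H15} & $O(D\log n+\log^2n)$ & $\tilde O(n)$ suffices\\ \hline
Theorem~\ref{thm:gossip} & $O(D\log n+\log^2n)$ & $n^{1-o(1)}$ is necessary\\ \hline
\end{tabular}
\end{table}

\paragraph{The optimality of flooding (see Section~\ref{sec:lower}).}
Theorem~\ref{thm:gossip} follows from a bound on total communication, which
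does not use the restriction to one call per round.

\begin{theorem}\label{thm:cost}
Let $2\le r=o((\log n/\log\log n)^3)$ and $2n\le m\le n^2$. Suppose that a
randomized message-passing algorithm spreads a rumor in $r$ rounds at cost
$C$ on all $n$-node graphs with at most $m$ edges and diameter at most $4$.
Then
\[
C\ \ge\ \frac{m}{2^{O(r^{1/3}\log r)}\log n}\ =\ m^{1-o(1)} .
\]
In particular, an $O(D)$-round $\CONGEST$ algorithm for rumor spreading sends
$\Omega(m/\log^2n)$ messages in the worst case.
\end{theorem}

Awerbuch, Goldreich, Peleg, and Vainish~\cite{AGPV90} proved an $\Omega(m)$
message bound for algorithms that only compare IDs. King, Kutten, and
Thorup~\cite{KKT15} broke it by hashing IDs, using $\tilde O(n)$ messages and
$\tilde O(n)$ rounds. Theorem~\ref{thm:cost} essentially restores the bound
for all sufficiently fast algorithms. By~\cite{KKT15}, some restriction on
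the time is necessary.

\paragraph{Applications (see Section~\ref{sec:apps}).}
The bound extends to problems from which a broadcast can be obtained cheaply.

\begin{corollary}\label{cor:apps}
Fix $\varepsilon>0$, and let $r$ be as above. On $n$-node graphs of diameter
at most $4$, each of the following tasks needs cost
$n^2/(2^{O(r^{1/3}\log r)}\log n)$ to be solved in $r$ rounds with
probability $2/3$:
\begin{enumerate}
\item computing at all nodes the sum, minimum, or maximum of the nodes' inputs;
\item constructing a BFS tree;
\item constructing a spanner with stretch $O(r)$ and $O(n^{2-\varepsilon})$ edges.
\end{enumerate}
\end{corollary}

We make no claim for larger running times. In particular, we do not cover
every algorithm with running time $D\polylog n$, and we do not decide the
conjecture of~\cite{DMP26} that small-message gossip needs
$\tilde\Omega(D+\sqrt n)$ rounds.

\subsection{Technical Overview}

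\paragraph{Hidden shortcuts.}
We place $2r+2$ cliques, called layers, on a cycle, and join consecutive
layers by dense random bipartite graphs. We join every other pair of layers
by a single edge, called a shortcut. The diameter is constant, but an
$r$-round algorithm must use a shortcut. A node sees a shortcut as one more
ID in its list of neighbors.

An argument about this node alone cannot work. Its neighbors collectively
know its other edges, and could check its list against a short hash. Indeed,
a sum of sketches over the whole network detects any single edge on which the
two endpoints disagree. We must use the fact that, within $r$ rounds, a node
cannot hear from the opposite layer of the cycle.

\paragraph{Propagating insensitivity (see Section~\ref{sec:lower}).}
A transcript imposes one constraint on each node's list of neighbors. Call a
node \emph{sensitive} to an ID if adding or removing that ID affects the
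constraint. The opposite layer is unconstrained, and hence insensitive. We
propagate insensitivity around the cycle in two alternating steps.

First, a node that has communicated little cannot tell which IDs belong to
which layer. If it is insensitive to most IDs of the previous layer, it is
also insensitive to most IDs of the next layer, and of every distant layer.

Second, suppose that $u$ is more sensitive to $w$ than $w$ is to $u$. We then
split the transcript into finer cases, in a way that reduces the total
information that the constraints carry about the random edges. This
information is initially at most the length of the transcript, so only few
splits can be made. At the end, the two endpoints of a typical edge are about
equally sensitive. Hence all layers are insensitive, and adding the shortcuts
changes almost nothing.

\paragraph{An almost lossless split (see Section~\ref{sec:edge}).}
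A split lowers the information at $u$ and raises it at $w$, and the ratio of
the two amounts compounds from layer to layer. A constant ratio above $1$
would limit us to $O(\log n)$ layers. One rule has ratio almost $1$ for weak
sensitivities, and a different rule has ratio almost $1$ for hard
constraints. We interpolate between them by a rotation spread over $M$ scales
of sensitivity. The loss is quadratic in the angle per scale, so the ratio is
$1+O(M^{-2})$. We can therefore cross $M^3$ layers at a total loss of
$M^{O(M)}$, which is the source of the exponent $r^{1/3}\log r$.

\subsection{Related Work and Comparison}

Time--message trade-offs in $KT1$ were obtained in~\cite{GP18,GK18} and
recently improved by Izumi, Kitamura, and Masuzawa~\cite{IKM26}. With
unbounded messages, Dufoulon, Pandurangan, Robinson, and
Scquizzato~\cite{DPRS24} build a BFS tree in $O(D\log n+\log^2n)$ rounds
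using $\tilde O(n)$ messages. They point out the lack of lower bounds for
broadcast with small messages. Corollary~\ref{cor:apps} shows that matching
their running time in $\CONGEST$ takes $n^{2-o(1)}$ messages.

The closest lower bound that we know for unrestricted $KT1$ algorithms is due
to Robinson~\cite{Rob21}. He shows that constructing a $(2k-1)$-spanner of
near-optimal size takes $\tilde\Omega(n^{1+1/(2k)}/k^2)$ bits. His bound
allows any polynomial running time. It counts the information that nodes need
in order to produce their outputs, and so does not extend to a one-bit rumor.

A thick random cycle with planted long edges was proposed as a hard instance
for sketching spanners by Filtser, Kapralov, and Nouri~\cite{FKN21}. Lower
bounds for restricted classes of linear sketches followed~\cite{CKL22,AKY22}.
Our graphs are a variant of that instance, and we analyze arbitrary
interactive protocols on them.

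The product structure of transcripts is standard in communication complexity
(see, e.g., \cite{BJKS04}). Revealing a few variables in order to make the
others nearly pairwise independent is known as pinning or correlation
rounding~\cite{Mon08,RT12}. Our rule for hard constraints was suggested by
the union-and-intersection step in Pajor's proof of the Sauer--Shelah
lemma~\cite{Paj85}.

\section{Preliminaries}

\subsection{Information Theory}

Entropy $H$, mutual information $I$, and relative entropy $\KL$ use natural
logarithms. The \emph{deficiency} of a random vector $X\in\{0,1\}^k$ is
$\defi(X)=k\ln2-H(X)$. We use the following standard
facts~\cite{CT06,CGFS86}.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] $\sum_i\defi(X_i)\le\defi(X)$. If every coordinate belongs to
exactly two of the sets $S_u$, then $\sum_u\defi(X_{S_u})\le2\defi(X)$
(Shearer).
\item[(b)] $|P(\mathcal E)-Q(\mathcal E)|\le\sqrt{\KL(P\|Q)/2}$ for every
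event $\mathcal E$ (Pinsker).
\item[(c)] $I(A;Y)\le\E_Y\KL(P_{A|Y}\|Q)$ for every fixed distribution $Q$.
\item[(d)] $\E_PA\le\KL(P\|Q)+\ln\E_Qe^A$ for every bounded real random
variable $A$.
\item[(e)] Entropy is at most the expected length of any prefix-free binary
description.
\end{enumerate}
\end{lemma}

Fix an integer $a$. Let $\bar z$ denote the mean of $a$ values drawn
uniformly, with or without replacement, from a fixed population of numbers in
$[0,1]$. We call $A$ a \emph{sampling error under $Q$} if, under $Q$ and
conditioned on some random variable, $A$ has the form $b(\bar z-\E\bar z)$
with a fixed $b\in[0,2]$.

\begin{lemma}\label{lem:sampling}
If $A$ is a sampling error under $Q$, then
$\E_P|A|\le\sqrt{2(\KL(P\|Q)+1)/a}$.
\end{lemma}

\begin{proof}
Hoeffding~\cite{Hoe63} shows that
$\E e^{\nu(\bar z-\E\bar z)}\le e^{\nu^2/(8a)}$ for all real $\nu$, for both
kinds of sampling. Thus $\E_Qe^{\nu|A|}\le2e^{\nu^2/(2a)}$. Apply
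Lemma~\ref{lem:facts}(d) to $\nu|A|$ and optimize over $\nu>0$.
\end{proof}

\subsection{Parameters and Hard Graphs}\label{sec:graphs}

Given $n,m,r$ as in Theorem~\ref{thm:cost}, with $n$ large, let
\[
\ell=2r+2,\qquad a=\lfloor\sqrt m/\ell\rfloor,\qquad N=\ell a,\qquad
M=\max\{M_0,\lceil\ell^{1/3}\rceil\},
\]
where $M_0$ is a sufficiently large absolute integer. We also set
\[
h=M^{-2},\qquad\Lambda=M^6,\qquad\theta_*=\Lambda^{-M},\qquad
\tau=\theta_*^5=M^{-30M},\qquad\lambda=M^{-40M}.
\]
Until Section~\ref{sec:rumor}, hidden constants are absolute and do not
depend on $M_0$.

A \emph{layout} $\pi$ is an ordered partition of $\{1,\dots,N\}$ into
\emph{layers} $V_0,\dots,V_{\ell-1}$ of size $a$, with indices taken modulo
$\ell$. A pair of nodes is \emph{short} if they lie in consecutive layers.
Let $E_\pi$ be the set of short pairs. We sample a graph as follows.
\begin{enumerate}
\item Choose $\pi$ uniformly, and make every layer a clique.
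\item Choose $x\in\{0,1\}^{E_\pi}$ uniformly, and add the short pairs $e$
with $x_e=1$.
\item For every two distinct non-consecutive layers, independently add one
uniformly random edge between them. These edges form the set $S$ of
\emph{shortcuts}.
\item Attach the nodes $N+1,\dots,n$ to node $1$ as leaves.
\end{enumerate}
The graph has at most $N^2/2+n\le m$ edges. With probability at least
$1-\ell2^{-a^2}$, every two layers are joined by an edge, and the diameter is
then at most $4$. Node $1$ can simulate the leaves, so we ignore them from
now on.

Let $x_u^S\in\{0,1\}^N$ be the indicator vector of the neighborhood of $u$.
We write $x_u=x_u^\emptyset$ for this vector when the shortcuts are omitted.

\subsection{Product States}

A \emph{state} is a tuple $f=(f_u)_{u\le N}$ of functions
$f_u:\{0,1\}^N\to[0,\infty)$. Given a layout, its \emph{weights} are
\[
Z^S(f)=\E_x\prod_uf_u(x_u^S),\qquad Z(f)=Z^\emptyset(f),
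\]
where $x$ is uniform. If $Z(f)>0$, the \emph{posterior} $P_f$ is the
distribution on $\{0,1\}^{E_\pi}$ proportional to $\prod_uf_u(x_u)$. A
\emph{splitting} of $f$ is a finite family of states $(f^k)$ with
$\sum_kZ^S(f^k)=Z^S(f)$ for every $S$, including $S=\emptyset$.

Let $y^{v\to b}$ be the vector $y$ with coordinate $v$ set to $b$. The
\emph{bias} of $f_u$ at $y$ toward $v$ is
\[
\theta(f_u,y,v)=\frac{f_u(y^{v\to1})-f_u(y^{v\to0})}
{f_u(y^{v\to1})+f_u(y^{v\to0})}\in[-1,1],
\]
with $0/0=0$. It does not depend on $y_v$.

Consider a short pair $e=\{u,w\}$. Put $s=\theta(f_u,x_u^S,w)$ and
$t=\theta(f_w,x_w^S,u)$. Let $\bar f_u$ be the average of $f_u$ over
coordinate $w$, and $\bar f_w$ the average of $f_w$ over coordinate $u$. Then
\begin{equation}\label{eq:edge}
\E_{x_e}\bigl[f_u(x_u^S)f_w(x_w^S)\bigr]
=\bar f_u(x_u^S)\,\bar f_w(x_w^S)\,(1+st).
\end{equation}
Under $P_f$ (so with $S=\emptyset$), given all other coordinates, $2x_e-1$
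has mean $(s+t)/(1+st)$. A sign with mean $\theta$ has deficiency
\[
\psi(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta).
\]
We measure sensitivity by the function
$g(\theta)=\psi(\theta)+|\theta|-\ln(1+|\theta|)$. It increases with
$|\theta|$ and satisfies
\begin{equation}\label{eq:g}
\theta^2/2\le g(\theta)\le1,\qquad g(\theta)=\theta^2+O(|\theta|^3).
\end{equation}

\section{Decoupling the Endpoints of an Edge}\label{sec:edge}

By~\eqref{eq:edge}, averaging over an edge couples its endpoints through the
factor $1+st$. We restore the product structure by writing this factor as a
sum of nonnegative products. The index of the summand reveals some
information about $(s,t)$. The next lemma compares this information with the
deficiency of the edge that was removed.

\begin{lemma}\label{lem:transfer}
There are a set $\mathcal A$ of $O(M^2)$ symbols, a distribution $Q$ on
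$\mathcal A$, and functions $\phi_k,\chi_k:[-1,1]\to[0,\infty)$ for
$k\in\mathcal A$, such that $\sum_k\phi_k(s)\chi_k(t)=1+st$ and the following
holds. For $st>-1$, let
\[
P_{s,t}(k)=\frac{\phi_k(s)\chi_k(t)}{1+st},\qquad
\Delta(s,t)=\KL(P_{s,t}\|Q)-\psi\Bigl(\frac{s+t}{1+st}\Bigr).
\]
Then, for an absolute constant $c_0$,
\[
\Delta(s,t)\le-h(1-c_0h)\,g(s)+h(1+c_0h)\,g(t)
+M^2\,\mathbf 1\bigl[\min\{|s|,|t|\}>\theta_*\bigr]+2\lambda .
\]
\end{lemma}

\subsection{Construction}

\paragraph{Levels.}
A number $\theta$ has \emph{level} $i\in\{0,\dots,M-1\}$ if
$\Lambda^{-i-1}<|\theta|\le\Lambda^{-i}$, and level $M$ if
$|\theta|\le\theta_*$. Let $\omega=\arcsin\sqrt{h/(1+2h)}$. Set
$\omega_i=\omega$ for $i\le2$ and $\omega_i=0$ for $i\ge M-2$, and
interpolate linearly in between. Put $\delta=2\omega/(M-4)=O(h)$, and define
\[
\alpha_i=\cos\omega_i,\qquad
\beta_i=\begin{cases}
\sin\omega_i,&i\in\{0,M\},\\
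\sqrt{\sin^2\omega_i+\delta^2},&0<i<M,
\end{cases}\qquad
\kappa_i=\begin{cases}\Lambda^{-2i-3},&i<M,\\0,&i=M.\end{cases}
\]
Then $\alpha_i^2+\beta_i^2=1+O(h^2)$, $\beta_i=O(\sqrt h)$, and
$(\alpha_M,\beta_M)=(1,0)$. Moreover,
\begin{equation}\label{eq:angles}
\alpha_i\alpha_j+\beta_i\beta_j\ge
\begin{cases}1&\text{if }|i-j|\le2,\\1-h&\text{always.}\end{cases}
\end{equation}
Indeed, the left side is always at least
$\cos(\omega_i-\omega_j)\ge\cos\omega\ge1-h$. Suppose that $|i-j|\le2$. If
one of the levels is $0$ or $M$, then $\omega_i=\omega_j$. Otherwise,
Cauchy--Schwarz gives $\beta_i\beta_j\ge\sin\omega_i\sin\omega_j+\delta^2$,
so the left side is at least $\cos\delta+\delta^2\ge1$.

\paragraph{Main symbols.}
There are three main symbols. Equip $\mathbb R^3$ with the inner product
weighted by the distribution $q=(1,1,2h)/(2+2h)$. The vectors
\[
\mathbf e_1=\sqrt{1+h}\,(1,-1,0),\qquad\mathbf e_2=h^{-1/2}(-h,-h,1)
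\]
are orthonormal and have mean zero under $q$. For $s$ of level $i$ and $t$ of
level $j$, let
\[
\xi(s)=\frac{s\,\alpha_i\mathbf e_1+|s|\,\beta_i\mathbf e_2}{\sqrt{1+2h}},\qquad
\zeta(t)=\sqrt{1+2h}\,\bigl(t\,\alpha_j\mathbf e_1-|t|\,\beta_j\mathbf e_2\bigr),
\]
and for $k=1,2,3$ let
\[
\phi_k(s)=q_k(1-\kappa_i)(1+\xi_k(s)),\qquad
\chi_k(t)=(1-\kappa_j)(1+\zeta_k(t)).
\]
The entries of $\xi(s)$ and $\zeta(t)$ are $O(|s|)$ and $O(|t|)$, so these
functions are nonnegative at levels $1,\dots,M$. At level $0$, for positive
arguments,
\begin{equation}\label{eq:top}
\xi(s)=|s|\Bigl(\frac1{1+2h},\,-1,\,\frac1{1+2h}\Bigr),\qquad
\zeta(t)=|t|\,(1+2h,\,-1,\,-1).
\end{equation}
For negative arguments the first two entries are exchanged. Hence the
functions are nonnegative at level $0$ too.

The main symbols contribute $(1-\kappa_i)(1-\kappa_j)W$ to the sum, where
\[
W=1+\langle\xi(s),\zeta(t)\rangle=1+st\,\alpha_i\alpha_j-|st|\,\beta_i\beta_j\ge0.
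\]
This contribution is at most $1+st$. If $st\ge0$, then clearly $W\le1+st$. If
$st<0$ and $|i-j|\le2$, the same follows from~\eqref{eq:angles}. In the
remaining case, put $\kappa=\kappa_{\min\{i,j\}}$. Then
$|st|\le\Lambda^{-i-j}\le\kappa$, so $1/2\le W\le1+st+h\kappa$
by~\eqref{eq:angles}. It follows that $(1-\kappa)W\le W-\kappa/2\le1+st$.

\paragraph{Exceptional symbols.}
It remains to represent the remainder
\[
R(s,t)=1+st-(1-\kappa_i)(1-\kappa_j)W\ge0 .
\]
Partition $[-1,1]$ into $2M+2$ intervals according to level and sign. On a
product of two such intervals, $R$ is affine in each variable. It is
therefore the bilinear interpolation of its four limiting values at the
corners, which are nonnegative. Each term of this interpolation, extended by
zero outside the two intervals, is a nonnegative function of $s$ times a
nonnegative function of $t$. We introduce one \emph{exceptional symbol} for
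each of these $(4M+4)^2$ terms. Now $\sum_k\phi_k(s)\chi_k(t)=1+st$ holds
exactly.

Finally, $Q$ gives mass $(1-\lambda)q_k$ to main symbol $k$ and spreads mass
$\lambda$ uniformly over the exceptional symbols. For large $M$, every symbol
satisfies $\ln(1/Q(k))\le M^2/2$.

\subsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We always have $\Delta\le M^2/2$. This proves the bound when
$\min\{|s|,|t|\}>\theta_*$. Assume from now on that
$\min\{|s|,|t|\}\le\theta_*$. Let $\rho=\max\{|s|,|t|\}$, and let $i$ be the
level of $\rho$.

One argument has level $M$, so $W=1+st\,\alpha_i$. If $\alpha_i\ne1$, then
$i\le M-3$, and the smaller of $|s|,|t|$ is at most $\rho/\Lambda^2$. Thus
\begin{equation}\label{eq:W}
W=1+st+O(\rho^2/\Lambda).
\end{equation}
Also $\kappa_i\le\rho^2/\Lambda$. The exceptional symbols therefore have
total probability $O(\rho^2/\Lambda)$ under $P_{s,t}$. They contribute at
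most $O(M^2\rho^2/\Lambda)=O(h^2\rho^2)$ to $\KL(P_{s,t}\|Q)$.

Conditioned on a main symbol, $P_{s,t}$ becomes
$\tilde P(k)=q_k(1+\xi_k(s))(1+\zeta_k(t))/W$. Hence the main symbols
contribute at most $\KL(\tilde P\|q)+2\lambda$. Since
$\rho^2\le2(g(s)+g(t))$, it suffices to prove that
\begin{equation}\label{eq:main}
\KL(\tilde P\|q)-\psi\Bigl(\frac{s+t}{1+st}\Bigr)
=h\,(g(t)-g(s))+O(h^2\rho^2).
\end{equation}
Let $\eta(z)=(1+z)\ln(1+z)-z$, so that
$\KL(\tilde P\|q)=\sum_kq_k\,\eta(\tilde P(k)/q_k-1)$.

\emph{Case 1: $\rho\le1/\Lambda$.}
Here $\tilde P(k)/q_k-1=\xi_k+\zeta_k+O(\rho^2)$. Taylor expansion gives
\[
\KL(\tilde P\|q)=\tfrac12\|\xi+\zeta\|^2+O(\rho^3),\qquad
\psi\Bigl(\frac{s+t}{1+st}\Bigr)=\tfrac12(s+t)^2+O(\rho^3).
\]
We have $\|\xi\|^2=(1-2h+O(h^2))s^2$, $\|\zeta\|^2=(1+2h+O(h^2))t^2$, and
$\langle\xi,\zeta\rangle=W-1$. By~\eqref{eq:W} and $1/\Lambda=h^3$, the left
side of~\eqref{eq:main} is $h(t^2-s^2)+O(h^2\rho^2)$. Now apply~\eqref{eq:g}.

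\emph{Case 2: $\rho>1/\Lambda$.}
Replace the argument of smaller absolute value by $0$. This changes each
$\tilde P(k)$, and the argument of $\psi$, by $O(\theta_*)$. The function
$z\ln z$ is H\"older continuous with exponent $1/2$ on $[0,2]$, and
$\ln(1/q_k)=O(\ln M)$. So each term of~\eqref{eq:main} changes by
$O(\sqrt{\theta_*})=O(h^2\rho^2)$, and we may assume that this argument is
$0$.

By~\eqref{eq:top}, the mean-zero vector $\tilde P/q-1$ now takes only the
values $-\rho$ and $\rho z$. Here $z=1/(1+2h)$ if $t=0$, and $z=1+2h$ if
$s=0$. Hence $\KL(\tilde P\|q)=J(z)$, where
\[
J(z)=\frac{\eta(\rho z)+z\,\eta(-\rho)}{1+z}.
\]
Direct computation gives $J(1)=\psi(\rho)$ and
\[
2J'(1)=\rho\ln(1+\rho)+\eta(-\rho)-\psi(\rho)=g(\rho).
\]
On $[1/2,2]$, the function $z\mapsto\eta(\rho z)$ and its first two
derivatives are $O(\rho^2)$. So is $\eta(-\rho)$, and thus $J''=O(\rho^2)$
there. Therefore $J(z)-\psi(\rho)=\frac{z-1}2\,g(\rho)+O(h^2\rho^2)$, which
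is~\eqref{eq:main}.
\end{proof}

\section{The Lower Bound for Rumor Spreading}\label{sec:lower}

In a \emph{censored execution}, every message sent on a shortcut is dropped.
Throughout Sections~\ref{sec:transcripts}--\ref{sec:analysis} we fix the
algorithm's random bits, the value of the rumor, an integer budget
$C\le n^2$, and a layer index $j_0$. We show that, in the censored execution,
the nodes of $V_{j_0}$ are unlikely to send on a shortcut before the budget
runs out.

\subsection{Transcripts}\label{sec:transcripts}

A node whose layer is at distance $d$ from $V_{j_0}$ on the cycle is
\emph{watched} in rounds $1,\dots,r-d$. If a node is watched in some round,
then all nodes of its own and the two adjacent layers are watched in all
earlier rounds.

The \emph{transcript} $\Pi$ of a censored execution is written round by
round. First we record, for each watched node, the cost of the messages that
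it sends in this round, capped at $C+1$. If the sum of all costs recorded so
far exceeds $C$, the transcript ends. Otherwise we record these messages with
their addresses, including any that are dropped.

The \emph{local transcript} $\Pi_u$ lists, by round, the recorded costs of
$u$, whether its messages were recorded, the recorded messages that it sends,
and the recorded messages delivered to it. The local transcripts determine
$\Pi$. They have prefix-free descriptions, decodable without the layout, of
total length at most
\[
T=\Theta(C+Nr\log n).
\]
We may take $T\ge N$. Until Section~\ref{sec:rumor}, we assume that
\begin{equation}\label{eq:budget}
T\le\lambda^6a^2/\log n .
\end{equation}

Define $f^\Pi_u(y)=1$ if both of the following hold, and $f^\Pi_u(y)=0$
otherwise.
\begin{itemize}
\item The neighborhood $y$ contains every sender of a message delivered in
$\Pi_u$.
\item Node $u$, given neighborhood $y$ and the delivered messages, produces
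the costs and outgoing messages listed in $\Pi_u$.
\end{itemize}
This function depends only on $u$ and $\Pi_u$.

\begin{lemma}\label{lem:rectangle}
Fix a layout and a transcript $\Pi$ that can occur with it. For every $S$,
including $\emptyset$, the probability over $x$ that the transcript equals
$\Pi$ is $Z^S(f^\Pi)$. Moreover, $f^\Pi_u\equiv1$ for all $u\in V_{j_0+r+1}$.
\end{lemma}

\begin{proof}
If the transcript is $\Pi$, then $f_u^\Pi(x_u^S)=1$ for all $u$. The converse
follows by induction on rounds. Every message that a watched node has
received in an earlier round is recorded, and the decision to end depends
only on the recorded costs. Finally, the nodes of $V_{j_0+r+1}$ and of its
two adjacent layers are never watched. Hence the nodes of $V_{j_0+r+1}$ have
empty local transcripts.
\end{proof}

\subsection{Refining a Transcript}

The following process is part of the analysis, and may use the layout. For a
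state $f$ with $Z(f)>0$, let $X\sim P_f$. Let $X_u$ be the restriction of $X$
to the $2a$ short pairs containing $u$. Define
\[
K=\defi(X),\qquad d_u=\defi(X_u),\qquad\Phi=K-\lambda\sum_ud_u .
\]
By Lemma~\ref{lem:facts}(a), $\sum_ud_u\le2K$, and so $K/2\le\Phi\le K$. For
a short pair $e=\{u,w\}$, write $I_{uw}=I(X_u;X_w\mid X_e)$.

A \emph{move} takes a splitting $(f^k)$ of $f$ and replaces $f$ by $f^k$ with
probability $Z(f^k)/Z(f)$. We use two kinds of moves.

\paragraph{Transfer.}
For an ordered short pair $(u,w)$ and $k\in\mathcal A$, let
\[
f_u^k(y)=\bar f_u(y)\,\phi_k(\theta(f_u,y,w)),\qquad
f_w^k(y)=\bar f_w(y)\,\chi_k(\theta(f_w,y,u)),
\]
and leave the other functions unchanged. This is a splitting
by~\eqref{eq:edge} and Lemma~\ref{lem:transfer}. The move has \emph{size}
$1$.

\paragraph{Pinning.}
For a node $w$, split according to the values of the $2a$ short pairs
containing $w$. Substitute each value into the functions of both endpoints,
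and multiply $f_w$ by $2^{-2a}$. The move has \emph{size} $2a$.

\paragraph{The process.}
A move is \emph{profitable} if it lowers $\Phi$ in expectation by at least
$\lambda^3$ times its size. Sample a layout $\pi$ and the transcript $\Pi$ of
a random graph with that layout and \emph{without shortcuts}. Starting from
$f^\Pi$, make profitable moves, chosen by any fixed rule, as long as one
exists. Let $F$ be the final state.

Once a move has involved a pair, the functions never again depend on that
pair, so its coordinate is uniform and independent of the others in the
posterior. A move involving only such pairs leaves the posterior unchanged.
Thus every profitable move involves a new pair, and the process ends within
$|E_\pi|$ moves.

For the final state, define the \emph{sensitivity} of $u$ to an arbitrary ID
$v$, and its truncation, by
\[
p_u(v)=\E_{x\sim P_F}\,g(\theta(F_u,x_u,v)),\qquad
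\bar p_u(v)=\min\{p_u(v),\tau\}.
\]

\subsection{Analysis}\label{sec:analysis}

We first show that the final functions still have short descriptions.

\begin{lemma}\label{lem:short}
The final state satisfies $\sum_u\E d_u\le4T$ and
$\sum_uH(F_u)=O(T\lambda^{-3}\log n)$.
\end{lemma}

\begin{proof}
The initial posterior is uniform on a set of density $Z(f^\Pi)$. So initially
$\E\Phi\le\E K=H(\Pi\mid\pi)\le T$. Profitable moves lower $\Phi$ in
expectation, and $\Phi\ge0$. Hence $\E\Phi\le T$ at the end, and the expected
total size of all moves is at most $T/\lambda^3$. The first claim follows
from $\sum_ud_u\le2K\le4\Phi$.

The function $F_u$ is determined by $\Pi_u$ and the ordered list of
operations applied to $f_u$. An entry of this list names the other endpoint
of a pair, the kind of move, the role of $u$, and the symbol or bit obtained.
It takes $O(\log n)$ bits and can be applied without knowing the layout. A
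move creates twice as many entries as its size. The second claim now follows
from Lemma~\ref{lem:facts}(e).
\end{proof}

The next two lemmas use the absence of profitable moves.

\begin{lemma}\label{lem:pin}
In the final state, every node $w$ satisfies
$\sum_{u:\{u,w\}\in E_\pi}I_{uw}\le2a\lambda^2$.
\end{lemma}

\begin{proof}
Pinning $w$ conditions the other coordinates on $X_w$, and makes the
coordinates at $w$ uniform. Let primes denote the new values. By the chain
rule, $\E K'=K-d_w$, and $d'_w=0$. If $e=\{u,w\}$ is short, then
\[
\E d'_u=(2a-1)\ln2-H(X_u\mid X_w)=d_u-\defi(X_e)+I_{uw}.
\]
For all other $u$, we have $\E d'_u\ge d_u$. Since
$\sum_{e\ni w}\defi(X_e)\le d_w$,
\[
\Phi-\E\Phi'\ge(1-2\lambda)d_w+\lambda\sum_uI_{uw}\ge\lambda\sum_uI_{uw}.
\]
The move is not profitable, so the left side is less than $2a\lambda^3$.
\end{proof}

\begin{lemma}\label{lem:step}
There is an absolute constant $c_1$ such that, in the final state, every
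ordered short pair $(u,w)$ satisfies
\[
\bar p_u(w)\le(1+c_1h)\,\bar p_w(u)+10M^4\bigl(\sqrt{I_{uw}}+\lambda\bigr).
\]
\end{lemma}

\begin{proof}
Write $p=p_u(w)$ and $p'=p_w(u)$. We may assume that $p'\le\tau$, as
otherwise the claim is immediate. Let $e=\{u,w\}$, and let $Y$ consist of all
coordinates of $X$ except $e$. The biases $s$ and $t$ in~\eqref{eq:edge} are
functions of $Y$, and
\[
K=\defi(Y)+\E\psi\Bigl(\frac{s+t}{1+st}\Bigr).
\]
The transfer at $(u,w)$ amounts to drawing $k$ from $P_{s,t}$, conditioning
$Y$ on $k$, and making coordinate $e$ uniform. Thus $\E K'=\defi(Y)+I(k;Y)$,
and Lemma~\ref{lem:facts}(c) gives $\E K'-K\le\E\Delta(s,t)$. In expectation,
$d_u$ and $d_w$ each decrease by at most $\ln2$, and no other $d_v$
decreases. So $\E\Phi'-\Phi\le\E\Delta(s,t)+2\lambda$. The move is not
profitable, and hence $\E\Delta(s,t)\ge-3\lambda$.

Let $\mathcal E_u$ and $\mathcal E_w$ be the events $|s|>\theta_*$ and
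$|t|>\theta_*$. Lemma~\ref{lem:transfer} yields
\begin{equation}\label{eq:balance}
h(1-c_0h)\,p\le h(1+c_0h)\,p'+M^2\Pr[\mathcal E_u\cap\mathcal E_w]+5\lambda .
\end{equation}
We claim that
\begin{equation}\label{eq:both}
\Pr[\mathcal E_u\cap\mathcal E_w]\le
8\Pr[\mathcal E_u]\Pr[\mathcal E_w]+\sqrt{I_{uw}} .
\end{equation}
This is clear if either event has probability at least $1/8$. Otherwise, with
probability at least $3/4$ neither occurs, and then each value of $X_e$ has
probability at least $1/3$ given $Y$. So $\Pr[X_e=b]\ge1/4$ for $b=0,1$. The
two events are determined by $X_u$ and by $X_w$, respectively. By Pinsker's
inequality,
\[
\Pr[\mathcal E_u\cap\mathcal E_w]\le
\sum_b\Pr[X_e=b]\Pr[\mathcal E_u\mid X_e=b]\Pr[\mathcal E_w\mid X_e=b]
+\sqrt{I_{uw}} .
\]
The sum is at most $4\Pr[\mathcal E_u]\Pr[\mathcal E_w]$, which
proves~\eqref{eq:both}.

By~\eqref{eq:g} and Markov's inequality,
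$\Pr[\mathcal E_u]\le2p/\theta_*^2$ and
$\Pr[\mathcal E_w]\le2\tau/\theta_*^2$. The first term of~\eqref{eq:both}
therefore contributes at most $32M^2\theta_*p\le h^2p$
to~\eqref{eq:balance}. Move this term to the left side, and divide by
$h(1-(c_0+1)h)\ge h/2$.
\end{proof}

We next show that a node cannot direct its sensitivity at particular layers.
Write $\avg$ for a uniform average, and let
\[
\sigma_j=\E\avg_{u\in V_j,\ v\in V_{j-1}}\bar p_u(v),
\]
where the expectation is over $\pi$ and $F$.

\begin{lemma}\label{lem:symmetry}
For every $j$ and every $i\notin\{j-1,j,j+1\}$,
\begin{align}
\E\avg_{u\in V_j,\ v\in V_{j+1}}\bar p_u(v)&\le\sigma_j+2M^2\lambda,\label{eq:next}\\
\E\avg_{u\in V_j,\ v\in V_i}p_u(v)&\le2\sigma_j/\tau+4M^2\lambda.\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
Fix an ID $u$, and let $L=\lambda^{-2}$. Given $\pi$ and $F$, draw
independent copies $y^1,\dots,y^L$ of $x_u$ with $x\sim P_F$. Let
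$\mathcal P_u$ be the joint law of $(\pi,F_u,y^1,\dots,y^L)$. We compare it
with a law $\mathcal Q_u$ in which $\pi$ and $F_u$ have the same marginals
but are independent, and the $y$'s are independent copies of $x_u$ with $x$
uniform. Then
\[
\KL(\mathcal P_u\|\mathcal Q_u)
=I(\pi;F_u)+2aL\ln2-H(y^1,\dots,y^L\mid\pi,F_u)
\le H(F_u)+L\,\E d_u ,
\]
because conditioning on all of $F$ can only lower the entropy. By
Lemma~\ref{lem:short} and~\eqref{eq:budget},
\[
\sum_u\bigl(\KL(\mathcal P_u\|\mathcal Q_u)+1\bigr)=O(\lambda^3a^2)
\le\lambda^2a^2/2 .
\]
Suppose that $A_u$ is a sampling error under $\mathcal Q_u$ for each $u$.
Then Lemma~\ref{lem:sampling} and Cauchy--Schwarz give
\begin{equation}\label{eq:errors}
\frac1a\sum_u\E_{\mathcal P_u}|A_u|\le\lambda\sqrt\ell\le M^2\lambda .
\end{equation}
We apply this to three statistics, each defined to be zero when
$u\notin V_j$.

Let $\hat p(v)=\min\{\tau,\frac1L\sum_kg(\theta(F_u,y^k,v))\}$. Under
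$\mathcal Q_u$, condition on $F_u$, the $y$'s, the layer $V_j\ni u$, and the
union $V_{j-1}\cup V_{j+1}$. This fixes $\hat p$, and leaves $V_{j+1}$ a
uniformly random half of the union. So
\[
A_u=\avg_{v\in V_{j+1}}\hat p(v)-\avg_{v\in V_{j-1}}\hat p(v)
\]
is a sampling error. In the true process, given $\pi$ and $F$, we have
$\E|\hat p(v)-\bar p_u(v)|\le L^{-1/2}=\lambda$ for each $v$. Together
with~\eqref{eq:errors}, this proves~\eqref{eq:next}.

For~\eqref{eq:far}, let $\gamma(v)=g(\theta(F_u,y^1,v))$ and
$U=\{v\in V_{j-1}:y^1_v=0\}$. Under $\mathcal Q_u$, the statistic
$A'_u=|U|/a-1/2$ is a sampling error. Now condition on $F_u$, $y^1$, and all
layers other than $V_{j-1}$ and $V_i$. This fixes $\gamma$, the set
$U\cup V_i$, and $|U|$. Every $a$-element subset of $U\cup V_i$ is equally
likely to be $V_i$, since each gives $y^1$ the same likelihood. Hence
\[
A''_u=\frac{a+|U|}a\Bigl(\avg_{V_i}\gamma-\avg_{U\cup V_i}\gamma\Bigr)
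=\frac{|U|}a\avg_{V_i}\gamma-\frac1a\sum_{v\in U}\gamma(v)
\]
is a sampling error too. Since $0\le\gamma\le1$,
\[
\tfrac12\avg_{V_i}\gamma\le\avg_{V_{j-1}}\gamma+|A'_u|+|A''_u| .
\]
Take expectations in the true process, where
$\E[\gamma(v)\mid\pi,F]=p_u(v)$. Then use~\eqref{eq:errors} and
$p_u(v)\le\bar p_u(v)/\tau$.
\end{proof}

We can now go around the cycle.

\begin{proposition}\label{prop:hidden}
Assume~\eqref{eq:budget}. In the censored execution on the random graph with
shortcuts, the transcript records a message sent on a shortcut with
probability at most $3\ell^2M^{-4M}+\ell^3/a$.
\end{proposition}

\begin{proof}
Both moves turn a constant function into a constant function. So
$\sigma_{j_0+r+1}=0$ by Lemma~\ref{lem:rectangle}.

Average Lemma~\ref{lem:step} over $u\in V_{j+1}$ and $w\in V_j$. By
Lemma~\ref{lem:pin}, the average of $\sqrt{I_{uw}}$ is at most
$\sqrt2\,\lambda$. With~\eqref{eq:next}, we obtain
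\[
\sigma_{j+1}\le(1+c_1h)\sigma_j+30M^4\lambda .
\]
As $\ell\le M^3$ and $h=M^{-2}$, every layer satisfies
$\sigma_j\le30M^7e^{c_1M}\lambda\le M^{-39M}$. By~\eqref{eq:far}, for all
$i\notin\{j-1,j,j+1\}$,
\begin{equation}\label{eq:insensitive}
\E\avg_{u\in V_j,\ v\in V_i}p_u(v)\le M^{-8M}.
\end{equation}

Sample the shortcuts $S$ independently of $F$, given $\pi$. They form a
matching with probability at least $1-\ell^3/a$. Suppose that they do, and
let $x$ be in the support of $P_F$. If $\{u,v\}\in S$ and
$\theta=\theta(F_u,x_u,v)$, then
\[
\frac{F_u(x_u^S)}{F_u(x_u)}=\frac{1+\theta}{1-\theta}\ge1-2|\theta| .
\]
The vectors $x$ outside the support contribute nonnegatively to $Z^S(F)$.
Therefore
\[
\frac{Z^S(F)}{Z(F)}\ge
1-2\sum_{(u,v):\{u,v\}\in S}\E_{x\sim P_F}|\theta(F_u,x_u,v)| .
\]
The sum has at most $\ell^2$ terms. By~\eqref{eq:g}
and~\eqref{eq:insensitive}, each has expectation at most $\sqrt2M^{-4M}$.
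Hence
\begin{equation}\label{eq:ratio}
\E\bigl[Z^S(F)/Z(F)\bigr]\ge1-3\ell^2M^{-4M}-\ell^3/a .
\end{equation}

For a fixed layout, the possible runs of the process form a finite forest.
Its roots are the states $f^\Pi$ with $Z(f^\Pi)>0$, and a leaf $f$ is reached
with probability $Z(f)$. Since every move is a splitting,
\[
\E\bigl[Z^S(F)/Z(F)\bigm|\pi,S\bigr]
=\sum_{\text{leaves }f}Z^S(f)
\le\sum_{\Pi:\,Z(f^\Pi)>0}Z^S(f^\Pi).
\]
By Lemma~\ref{lem:rectangle}, the right side is the probability that the
transcript with shortcuts is one that can also occur, with the same layout,
without them. Such a transcript contains no message addressed across a
shortcut. The claim follows from~\eqref{eq:ratio}.
\end{proof}

\subsection{Rumor Spreading}\label{sec:rumor}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Our choice of parameters gives
\[
\frac{\lambda^6a^2}{\log n}=\frac m{2^{O(r^{1/3}\log r)}\log n}=m^{1-o(1)},
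\qquad Nr\log n\le m^{1/2+o(1)} .
\]
Suppose that $C\le c_2\lambda^6a^2/\log n$ for a sufficiently small absolute
constant $c_2>0$. Then~\eqref{eq:budget} holds for large $n$.

Sample the graph of Section~\ref{sec:graphs}. Run the algorithm twice with
the same random bits, once for each value of the rumor. With probability at
least $1/3-o(1)$, both runs are correct and cost at most $C$.

In that event, one of the runs sends a message on a shortcut. Otherwise, by
induction on rounds, the difference between the two runs advances by at most
one layer per round. The layer at distance $r+1$ from the source would then
give the same output in both.

Take such a run, the first round in which it uses a shortcut, and a layer
$V_{j_0}$ containing a node that sends on a shortcut in that round. Up to and
including the sending of that round's messages, the run coincides with its
censored execution. Its cost is at most $C$, and $V_{j_0}$ is watched in all
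$r$ rounds. So the transcript for $j_0$ records a message sent on a shortcut.

Proposition~\ref{prop:hidden} holds for every choice of the random bits. Take
a union bound over the two rumors and the $\ell$ values of $j_0$. The
probability that some transcript records such a message is at most
\[
6\ell^3M^{-4M}+2\ell^4/a\le6M^{9-4M}+o(1)<1/10,
\]
a contradiction. This proves the bound on $C$.

An $O(D)$-round algorithm has $r=O(1)$ on these graphs, so its cost is
$\Omega(m/\log n)$. Each $\CONGEST$ message costs $O(\log n)$, which gives
the last statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gossip}]
A gossip round can be simulated by two message-passing rounds, one for the
calls and one for the replies. This gives a $2r$-round algorithm of cost at
most $2nr(B+\lceil\log n\rceil)$. Apply Theorem~\ref{thm:cost} with $m=n^2$.
The factor $2r$ is absorbed into $2^{O(r^{1/3}\log r)}$, and the additive
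term $\lceil\log n\rceil$ is negligible compared with $n^{1-o(1)}$.
\end{proof}

\section{Applications}\label{sec:apps}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For an aggregate function, give the rumor to the source as its input. Give
every other node the input $0$, or $1$ in the case of the minimum. The
aggregate then equals the rumor.

For the other two tasks, we assume as usual that every output edge is known
to at least one endpoint. In one additional round, that endpoint notifies the
other. The output subgraph has diameter $O(r)$ and
$O(n+n^{2-\varepsilon})$ edges. Flooding the rumor over it takes $O(r)$ more
rounds. The additional cost is $O((n+n^{2-\varepsilon})\log n)$, which is
negligible compared with the bound of Theorem~\ref{thm:cost} for $m=n^2$.
\end{proof}

For example, fix $k\ge2$. The algorithm of Baswana and Sen~\cite{BS07}
constructs a $(2k-1)$-spanner of expected size $O(n^{1+1/k})$ in $O(1)$
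rounds with $O(m)$ messages. By Corollary~\ref{cor:apps}, every
constant-round $\CONGEST$ algorithm for this task sends
$\Omega(n^2/\log^2n)$ messages in the worst case, even in $KT1$.

\section{Conclusion}

We determined, up to a factor $n^{o(1)}$, the message size that gossip needs
in order to spread a rumor in $O(D\log n+\log^2n)$ rounds. We also showed
that, in the worst case, no algorithm of that speed communicates polynomially
less than flooding. Together with~\cite{DMP26}, this separates the two uses
of long messages in non-uniform gossip. They can be removed from the weak
conductance bound of~\cite{CS12}, but not from the diameter bound
of~\cite{H15}.

The main open question is whether the bound $n^{1-o(1)}$ holds for every
polylogarithmic running time. Our range is limited by the relative loss
$O(M^{-2})$ in Lemma~\ref{lem:transfer}, which compounds over the layers.
Reducing this loss without lowering the threshold $\theta_*$ would extend the
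range.

\end{document}
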